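\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks[4]
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bd}{\bm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Tight Convergence Bounds for Federated Learning with Partial Model Aggregation under Arbitrary Device Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning with partial model aggregation (PMA-FL), devices share a feature extractor and keep personal predictors. An unscheduled device both biases the aggregate and lets its predictor become stale. The convergence bound of Chen, Yi, Nallanathan and Li accounts only for the bias and does not hold as stated. We prove last-iterate bounds that account for both effects, under their two assumptions and the Polyak--\L{}ojasiewicz condition that their conclusion requires. The schedule may omit any devices holding at most a fraction $\eps$ of the data in each round, and absences may be arbitrarily long. Let $\delta$ and $\rho$ be the gradient diversity constants and $\mu$ the Polyak--\L{}ojasiewicz constant. While $\rho\eps\log^*T$ is small, the extractor converges linearly to an error of order $(\eps\log^*T)^2\delta^2/\mu$, where $\log^*T$ is the iterated logarithm of the horizon. A matching lower bound shows that this factor is necessary. For longer horizons and large $\rho$, the worst-case error grows like a logarithm iterated $\Theta(1/(\rho\eps))$ times. For the loss of the complete model, we show that the worst-case convergence exponent of every admissible schedule is proportional to the smallest participation count among the devices. Finally, skipping small aggregated updates removes the dependence on the horizon and attains, up to a constant, the smallest error floor possible for any algorithm.
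\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model on data that stay on edge devices, with a parameter server (PS) combining their updates \cite{mcmahan}. Two obstacles arise in wireless networks: the devices hold heterogeneous data, and bandwidth and energy suffice for only some of them in each round. Partial model aggregation (PMA) addresses the first by sharing a feature extractor and leaving a predictor on each device \cite{fedper,collins,chen}. It also complicates the second. The predictor of an absent device is frozen while the extractor keeps moving. When the device returns, it computes its uploads with an outdated predictor, so the harm done by an absence outlasts the absence itself.

\subsection{Related Works}
On the scheduling side, most analyses concern a single shared model. Friedlander and Schmidt \cite{friedlander} bounded the error of a partial gradient in terms of the omitted fraction of the data. General participation patterns were studied in \cite{gu,wang}. Su \emph{et al.} \cite{su} allowed an adversary to remove a fraction $\eps$ of the data in every round. Under mean-square gradient diversity they determined the minimax error floor, which is proportional to $\eps$. Ruan \emph{et al.} \cite{ruan} obtained tight floors for Byzantine-robust gradient methods under the Polyak--\L{}ojasiewicz (PL) condition. These models have no personal parameters, and the floors do not depend on the horizon.

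On the personalization side, Pillutla \emph{et al.} \cite{pillutla} and Y.~Chen \emph{et al.} \cite{sharper} proved non-convex stationarity bounds for uniformly sampled devices. The asynchronous analysis of Mishchenko \emph{et al.} \cite{mishchenko} assumes bounded delays and exactly solved personal subproblems. Toso \emph{et al.} \cite{toso} allow Byzantine devices, but also fit the predictors exactly in each round. PMA-FL resembles block coordinate descent, whose deterministic analyses typically require every block to be updated within a fixed window or to be chosen greedily \cite{hong}. Closest to this paper, Z.~Chen \emph{et al.} \cite[Theorem~1]{chen} stated that, for arbitrary schedules, the loss of PMA-FL converges linearly to a floor proportional to the squared unscheduled fraction.

\subsection{Motivations and Contributions}
A guarantee that depends only on the scheduled data volume is useful because it applies to any channel-driven scheduler. However, the bound in \cite{chen} overlooks stale predictors, and the other results above avoid them or restrict how they arise. We determine what the data volume does guarantee. As in \cite{chen}, each scheduled device takes one full-gradient step; several of the works above also allow stochastic gradients and multiple steps, which we do not consider. Our contributions are the following.
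\begin{itemize}
\item We prove linear convergence for the unmodified algorithm, with no bound on delays and with learning rates independent of the schedule (Theorem~\ref{thm:main}). The error is $O((\eps\log^*T)^2\delta^2/\mu)$ once a fraction $O(\eps\log^*T)$ of the predictors is refitted at the end. The proof uses a Lyapunov function that discounts each predictor according to a virtual queue.
\item We bound the loss without any refitting (Theorem~\ref{thm:full}). The exponent is proportional to the smallest participation count, whatever the order of participation.
\item We give a threshold rule for the PS that removes the factor $\log^*T$ and attains the minimax floor (Theorem~\ref{thm:skip}).
\item We prove matching lower bounds (Theorem~\ref{thm:lower}). In particular, the horizon-free floor of single-model FL fails for PMA-FL, even if all predictors are refitted at the end.
\end{itemize}
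The results also cover the mean-square diversity condition of \cite{su,pillutla,sharper}, for which the tight error is of order $\eps(\log^*T)\delta^2/\mu$.

\subsection{Organization and Notations}
Section~\ref{sec:model} describes the system, and Section~\ref{sec:conv} contains the convergence analysis. Section~\ref{sec:skip} presents the threshold rule, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. Proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean norm and $f^{(j)}$ for the $j$-fold composition of $f$, with $f^{(0)}(x)=x$. For $x>0$, let
\[
\lg x=\max\{1,\ln x\},\qquad \log^*x=\min\{j\ge0:\lg^{(j)}x\le1\}.
\]
Table~\ref{tab:not} lists the other main symbols.

\begin{table}[ht]
\centering
\caption{Main Symbols}\label{tab:not}
\begin{tabular}{l|l||l|l}
\hline
Symbol & Meaning & Symbol & Meaning\\
\hline
$p_k$; $p(\cB)$ & Data fraction of device $k$; of set $\cB$ & $\Delta_t$ & Loss gap in round $t$\\
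$\cS_t$; $\cU_t$ & Scheduled; unscheduled devices & $\Delta_t(\cB)$ & Gap after refitting the predictors in $\cB$\\
$\eps_t$; $\eps$ & Unscheduled fraction; its upper bound & $\delta,\rho,\nu$ & Gradient diversity parameters\\
$q_k(t)$ & Virtual queue of device $k$ & $\mu$; $\gamma$ & PL constant; contraction rate\\
\hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}
This section recalls the system and algorithm of \cite{chen} and defines the performance measure.

\subsection{Federated Learning System}
A PS serves the devices $\cK=\{1,\dots,K\}$. Device $k$ holds a fraction $p_k>0$ of the data, where $\sum_kp_k=1$, and we write $p(\cB)=\sum_{k\in\cB}p_k$. Its loss $F_k(\bu,\bv_k)$ depends on the shared extractor $\bu$ and its own predictor $\bv_k$. With $\bV=(\bv_1,\dots,\bv_K)$, the global loss is
\begin{equation}
F(\bu,\bV)=\sum\nolimits_{k}p_kF_k(\bu,\bv_k),\qquad F^*=\inf F>-\infty .
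\end{equation}

\subsection{Federated Learning with Partial Model Aggregation}
In round $t$, a set $\cS_t$ is scheduled, with indicators $\alpha_{k,t}\in\{0,1\}$. Let $\cU_t=\cK\setminus\cS_t$ and $\eps_t=p(\cU_t)$. Each scheduled device takes a gradient step, and the PS averages the resulting extractors by data size. Thus
\begin{align}
\bu_{t+1}&=\bu_t-\eta_u\bd_t,\qquad \bd_t=\frac1{1-\eps_t}\sum\nolimits_{k\in\cS_t}p_k\nabla_{\bu}F_k(\bu_t,\bv_{k,t}),\label{eq:u}\\
\bv_{k,t+1}&=\bv_{k,t}-\alpha_{k,t}\eta_v\nabla_{\bv}F_k(\bu_t,\bv_{k,t}).\label{eq:v}
\end{align}
We fix $\eps\in(0,1/2]$ and call a schedule \emph{admissible} if $\eps_t\le\eps$ for all $t$. Our upper bounds hold for each admissible schedule separately. The schedule may therefore be random or depend on the channels and the iterates.

\subsection{Problem Formulation}
Let $\Delta_t=F(\bu_t,\bV_t)-F^*$. Under Assumptions~\ref{as:L} and~\ref{as:div} below with $\nu=1$, \cite[Theorem~1]{chen} states that
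\begin{equation}\label{eq:old}
\Delta_T\le\Delta_0\prod_{t=0}^{T-1}A_t+\sum_{t=0}^{T-1}2\eta_u\delta^2\eps_t^2\prod_{j=t+1}^{T-1}A_j,\qquad A_t=1-\eta_uL_u(1-4\rho^2\eps_t^2).
\end{equation}
This fails already for $F_k=v_k^2/2$, where $\delta=\rho=0$ and any $L_u>0$ is valid. The right-hand side tends to zero, but a device that is never scheduled keeps its initial error.

A bound in terms of data volume alone must therefore let some predictors be refitted, which is a local operation requiring no upload. For $\cB\subseteq\cK$, define
\begin{equation}
\Delta_t(\cB)=\sum_{k\notin\cB}p_kF_k(\bu_t,\bv_{k,t})+\sum_{k\in\cB}p_k\inf_{\bv}F_k(\bu_t,\bv)-F^*.
\end{equation}
Then $0\le\Delta_t(\cK)\le\Delta_t(\cB)\le\Delta_t(\emptyset)=\Delta_t$. The \emph{extractor gap} $\Delta_t(\cK)$ depends only on $\bu_t$. We seek tight bounds on $\Delta_T$ and on $\Delta_T(\cB)$ for small sets $\cB$. No refitting takes place during training.

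\section{Convergence Analysis}\label{sec:conv}
We first establish a one-round inequality that holds for all small sets $\cB$ at once. We then combine these inequalities over time by means of virtual queues.

\subsection{Assumptions and One-Round Analysis}
\begin{ass}[Smoothness]\label{as:L}
Each $F_k$ is continuously differentiable. The gradient $\nabla_{\bu}F_k$ is $L_u$-Lipschitz in $\bu$ and $L_{uv}$-Lipschitz in $\bv_k$. The gradient $\nabla_{\bv}F_k$ is $L_v$-Lipschitz in $\bv_k$ and $L_{vu}$-Lipschitz in $\bu$. We set $\chi=\max\{L_{uv},L_{vu}\}/\sqrt{L_uL_v}$.
\end{ass}

\begin{ass}[Partial gradient diversity]\label{as:div}
For a fixed $\nu\in\{1,1/2\}$ and all $(\bu,\bV)$, we have $\Gamma(\bu,\bV)^2\le\delta^2+\rho^2\|\nabla_{\bu}F(\bu,\bV)\|^2$, where
\[
\Gamma(\bu,\bV)=\begin{cases}\max_k\|\nabla_{\bu}F_k(\bu,\bv_k)\|,&\nu=1,\\ \big(\sum_kp_k\|\nabla_{\bu}F_k(\bu,\bv_k)\|^2\big)^{1/2},&\nu=1/2.\end{cases}
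\]
\end{ass}

\begin{ass}[PL condition \cite{karimi}]\label{as:PL}
There is $\mu>0$ such that, for all $(\bu,\bV)$,
\begin{equation}\label{eq:PL}
\|\nabla_{\bu}F(\bu,\bV)\|^2+\sum\nolimits_kp_k\|\nabla_{\bv}F_k(\bu,\bv_k)\|^2\ge2\mu\big(F(\bu,\bV)-F^*\big).
\end{equation}
\end{ass}

The case $\nu=1$ is the condition of \cite{chen}, and $\nu=1/2$ is the weaker mean-square condition. Since $\|\nabla_{\bu}F\|\le\Gamma$, a pair $(\delta,\rho)$ with $\rho<1$ can be replaced by $(\delta/\sqrt{1-\rho^2},0)$. Our smallness conditions on $\rho$ thus include the whole regime $\rho<1/2$ discussed in \cite{chen}.

Assumption~\ref{as:PL} does not require convexity, and it is necessary for \eqref{eq:old} to hold from every initial point. Indeed, for $T=1$ and full participation, \eqref{eq:old} gives $\eta_uL_u\Delta_0\le\Delta_0-\Delta_1$. By smoothness, $\Delta_0-\Delta_1$ is at most a constant times the left-hand side of \eqref{eq:PL}.

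Throughout Sections~\ref{sec:conv} and~\ref{sec:skip}, Assumptions~\ref{as:L}--\ref{as:PL} hold, the schedule is admissible, and
\[
0<\eta_u\le\frac1{(1+\chi)L_u},\qquad 0<\eta_v<\frac2{(1+\chi)L_v}.
\]
These are the learning rates of \cite{chen}, except for the endpoint of $\eta_v$. Define
\begin{equation}
\bar\eta_v=\eta_v\big(2-(1+\chi)L_v\eta_v\big),\qquad\gamma=\min\{\mu\eta_u/4,\ \mu\bar\eta_v,\ 1/2\},\qquad\theta=1-\gamma.
\end{equation}
When the first term attains the minimum, the ratio $\eta_u/\gamma$ appearing below equals $4/\mu$. The following lemma is proved in Appendix~\ref{app:one}.

\begin{lem}\label{lem:one}
If $p(\cB\cup\cU_t)\le\sigma$ and $\rho\sigma^\nu\le1/16$, then
\begin{equation}\label{eq:one}
\Delta_{t+1}(\cB)\le\Delta_t(\cB)-\gamma\,\Delta_t(\cB\cup\cU_t)+17\eta_u\sigma^{2\nu}\delta^2 .
\end{equation}
\end{lem}

The errors of the predictors in $\cB$ do not appear in \eqref{eq:one}. They may be arbitrarily large, even when those devices take part in the aggregation.

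\subsection{Virtual Queues for Stale Predictors}
Virtual queues \cite{neely} are used in \cite{chen} to enforce energy budgets. We use them only in the analysis, to count how far each predictor lags behind. For a sequence $a_t\in\{0,1\}$ of our choice, let $q_k(0)=0$ and
\begin{equation}
q_k(t+1)=\max\{q_k(t)+a_t-\alpha_{k,t},\,0\},\qquad\cB_t=\{k:q_k(t)>0\}.
\end{equation}
Let $r_{k,t}=p_k\big(F_k(\bu_t,\bv_{k,t})-\inf_{\bv}F_k(\bu_t,\bv)\big)\ge0$, and define the Lyapunov function
\begin{equation}
\Psi_t=\Delta_t(\cK)+\sum\nolimits_k\theta^{q_k(t)}r_{k,t}.
\end{equation}
Since $\Delta_t(\cB)=\Delta_t(\cK)+\sum_{k\notin\cB}r_{k,t}$, we have $\Psi_0=\Delta_0$ and $\Delta_t(\cB_t)\le\Psi_t$. The next two lemmas are proved in Appendix~\ref{app:queue}.

\begin{lem}\label{lem:drift}
If $p(\cB_t\cup\cU_t)\le\sigma$ and $\rho\sigma^\nu\le1/16$, then $\Psi_{t+1}\le\theta^{a_t}\Psi_t+17\eta_u\sigma^{2\nu}\delta^2$.
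\end{lem}

Choosing $a_t=1$ gains a contraction but lengthens the queues of absent devices. Choosing $a_t=0$ lets the scheduled devices catch up. A simple rule balances the two.

\begin{lem}\label{lem:rule}
On an interval of rounds beginning at $s$, set $a_t=1$ if and only if $p\big((\cB_t\setminus\cB_s)\cap\cS_t\big)\le\eps$. After any number $n$ of these rounds,
\[
p(\cB_{s+n}\setminus\cB_s)\le2\eps\qquad\text{and}\qquad\sum\nolimits_{t=s}^{s+n-1}a_t\ge n/2 .
\]
\end{lem}

\subsection{Convergence Bounds}
Lemma~\ref{lem:rule} provides many contractions, but they may all occur early and leave later errors undamped. We therefore restart the rule in $J$ stages, each logarithmically long in the horizon that remained before it. This gives our main theorem, proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Let $T,J\ge1$ be integers with $\rho(3J\eps)^\nu\le1/16$. There is a set $\cB$ with $p(\cB)\le2J\eps$, determined by the schedule, $\eps$, $\gamma$ and $J$, such that
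\begin{equation}\label{eq:main}
\Delta_T(\cK)\le\Delta_T(\cB)\le(1-\gamma)^{T/2}\Delta_0+\frac{357\,\eta_u\delta^2}{\gamma}\,(3J\eps)^{2\nu}\,\lg^{(J-1)}(\gamma T).
\end{equation}
If $J=1+\log^*(\gamma T)$ satisfies the hypothesis, the last factor is at most $1$ for this choice.
\end{thm}

The contraction in \eqref{eq:main} does not depend on the number of devices or on the lengths of their absences. For $\nu=1$, the floor is quadratic in $\eps$, as in \eqref{eq:old}, with an extra factor $(1+\log^*(\gamma T))^2$. This factor is at most $25$ whenever $\gamma T\le10^{10^6}$, yet Section~\ref{sec:lower} shows that no constant can replace it. We have not optimized the numerical constants.

\begin{rem}
For time-varying volumes, Lemma~\ref{lem:rule} can be applied in stage $j$ with the largest unscheduled fraction $\eps^{(j)}$ of that stage. Theorem~\ref{thm:main} then holds with $\sum_j\eps^{(j)}$ in place of $J\eps$.
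\end{rem}

\begin{rem}
A condition $\rho\eps^\nu=O(1)$ is unavoidable. Let a device of weight $\eps$ have loss $\mu u^2/(2\eps)$ and never be scheduled, and let all other losses vanish. Then $\delta=0$ and $\rho\eps^\nu=1$, and the model never moves.
\end{rem}

Letting every queue empty before the end gives a bound on the quantity in \eqref{eq:old} itself. It is also proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:full}
Let $\rho(3\eps)^\nu\le1/16$ and $m=\min_k\sum_{t=0}^{T-1}\alpha_{k,t}$. Then
\begin{equation}\label{eq:full}
\Delta_T\le(1-\gamma)^{m/2}\Delta_0+17\eta_u(3\eps)^{2\nu}\delta^2\,T .
\end{equation}
More generally, split the $T$ rounds into consecutive frames of lengths $W_i$, and suppose that every device is scheduled at least $m_i$ times in frame $i$. Then
\begin{equation}\label{eq:frames}
\Delta_T\le\Delta_0\prod\nolimits_i\theta^{m_i/2}+17\eta_u(3\eps)^{2\nu}\delta^2\sum\nolimits_iW_i\prod\nolimits_{j>i}\theta^{m_j/2}.
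\end{equation}
\end{thm}

The count $m$ is the right measure for every schedule. Take $F_k=\mu v_k^2/2$, and let only a least scheduled device start away from its optimum. Then $\Delta_T=(1-\mu\eta_v)^{2m}\Delta_0$. A scheduler for PMA-FL should therefore control the smallest participation count as well as the data volume.

\section{Threshold-Based Aggregation}\label{sec:skip}
The horizon enters \eqref{eq:main} because a small persistent bias can carry the extractor far from where the absent predictors were trained. The PS can prevent this by ignoring aggregates that are comparable to the bias. We replace the update of $\bu_t$ in \eqref{eq:u} by
\begin{equation}\label{eq:skip}
\bu_{t+1}=\begin{cases}\bu_t-\eta_u\bd_t,&\|\bd_t\|>20(3\eps)^\nu\delta,\\ \bu_t,&\text{otherwise},\end{cases}
\end{equation}
and keep \eqref{eq:v}. A similar test serves as a stopping rule for inexact gradient descent in \cite{stonyakin}. Here the predictors keep training, and the extractor may move again later. The rule requires bounds on $\eps$ and $\delta$, but no additional communication or memory. Its guarantee is proved in Appendix~\ref{app:skip}.

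\begin{thm}\label{thm:skip}
Let $\rho(3\eps)^\nu\le1/16$. Under \eqref{eq:skip} and \eqref{eq:v}, for every $T$ there is a set $\cB$ with $p(\cB)\le2\eps$ such that
\begin{equation}
\Delta_T(\cK)\le\Delta_T(\cB)\le\max\Big\{e^{-\gamma T/4}\Delta_0,\ \frac{452\,\eta_u\delta^2}{\gamma}(3\eps)^{2\nu}\Big\}.
\end{equation}
\end{thm}

\section{Worst-Case Performance}\label{sec:lower}
We now compare the preceding bounds with explicit hard instances.

\subsection{Setting and Lower Bounds}
Fix $\nu$, $\eps$, $\delta>0$, $\mu>0$ and $\rho\ge\sqrt2$. Let all four constants in Assumption~\ref{as:L} equal $L$, and let $\eta_u=\eta_v=\eta\le1/(2L)$. For $L\ge\mu$ this gives $\gamma=\mu\eta/4$. An \emph{instance} consists of weights and losses satisfying Assumptions~\ref{as:L}--\ref{as:PL}, an initial point, and an admissible schedule. It may depend on $T$. The following theorem is proved in Appendices~\ref{app:con} and~\ref{app:lower}.

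\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold when $L\ge C\mu$. Parts (a)--(c) concern PMA-FL, \eqref{eq:u}--\eqref{eq:v}, on instances with $\Delta_0=0$.
\begin{enumerate}
\item[(a)] Let $\gamma T\ge1$ and $I=\max\{1,\ \log^*(\gamma T)-\log^*(\mu/(\eps L))\}$. Some instance has
\[
\Delta_T(\cK)\ge c\,\min\{1,I\eps\}^{2\nu}\,\delta^2/\mu .
\]
\item[(b)] Let the integer $J$ satisfy $J\eps\le1/2$, $\rho(J\eps)^\nu\ge C$ and $L\ge C\mu/(J\eps)$. For every sufficiently large $T$, some instance has
\[
\Delta_T(\cK)\ge c\,(J\eps)^{2\nu}\,\lg^{(2J+1)}(\gamma T)\,\delta^2/\mu .
\]
\item[(c)] If $\gamma\eps T\ge1$, some instance has $\Delta_T\ge c\,\eta\,\eps^{2\nu}\delta^2T$.
\item[(d)] For every $T$ and every algorithm that accesses only the losses of scheduled devices, some instance with $\Delta_0\le C\eps^{2\nu}\delta^2/\mu$ has $\mathbb{E}[\Delta_T(\cK)]\ge c\,\eps^{2\nu}\delta^2/\mu$.
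\end{enumerate}
\end{thm}

Part (d) is the standard two-point argument, as in \cite{su}, and is included for comparison. Parts (a) and (b) rest on an asymmetry. The error of a predictor can grow linearly during an absence, and it decays geometrically afterwards. An absence of length $\tau$ thus leaves a predictor stale for about $\log\tau$ rounds. A second device can be absent for part of that period, a third for a logarithmically shorter time, and so on. In the end about $\log^*T$ devices are stale together, although only one was absent at a time.

\subsection{Comparison with the Upper Bounds}
\emph{1) The iterated logarithm is the exact order.} Suppose that $L\ge C\mu/\eps$, $\gamma T\ge1$, and $J=1+\log^*(\gamma T)$ is allowed in Theorem~\ref{thm:main}. Then $I\ge J/2$, so the worst case over instances with $\Delta_0=0$ is
\begin{equation}
\sup\Delta_T(\cK)=\Theta\Big(\big[\eps\,(1+\log^*(\gamma T))\big]^{2\nu}\,\delta^2/\mu\Big),
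\end{equation}
with absolute constants. For any $L\ge C\mu$, the same holds once $\log^*(\gamma T)\ge2\log^*(1/\eps)$.

\emph{2) Long horizons.} Let $J_0=1/(\eps\rho^{1/\nu})$. Suppose that $\rho$, $J_0$ and $L/(\mu\rho^{1/\nu})$ exceed a suitable absolute constant. Apply Theorem~\ref{thm:main} and part (b) with $J$ a small and a large multiple of $J_0$, respectively. For large $T$, the worst-case extractor gap then lies between two expressions of order
\[
\frac{\delta^2}{\mu\rho^2}\,\lg^{(j)}(\gamma T),\qquad j=\Theta(J_0).
\]
It is unbounded in $T$, however small $\eps>0$ is. Without predictors, in contrast, Lemma~\ref{lem:one} with $\cB=\emptyset$ gives the floor $O(\eps^{2\nu}\delta^2/\mu)$ for all $T$.

\emph{3) The other bounds.} Part (c) shows that the term linear in $T$ in \eqref{eq:full} is tight. Hence \eqref{eq:old} fails even under the PL condition and from an optimal initial point. Part (d) shows that the floor in Theorem~\ref{thm:skip} is minimax optimal up to a constant.

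\section{Conclusion}\label{sec:concl}
We have characterized how PMA-FL behaves when only the scheduled data volume is controlled. The extractor converges linearly regardless of delays, but stale predictors raise the effective unscheduled fraction from $\eps$ to order $\eps\log^*T$, and this increase occurs in the worst case. The convergence of the complete model is governed by the least scheduled device. A threshold at the PS restores the optimal horizon-free floor. Sharp numerical constants, stochastic gradients and multiple local steps are left for future work.

\appendices

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}
Changing first $\bu$ and then $\bv$, and using $L_{vu}\|\bm a\|\|\bm c\|\le\frac\chi2(L_u\|\bm a\|^2+L_v\|\bm c\|^2)$, we obtain the descent inequality of \cite{chen,pillutla}:
\begin{multline}\label{eq:desc}
F_k(\bu+\bm a,\bv+\bm c)\le F_k(\bu,\bv)+\langle\nabla_{\bu}F_k(\bu,\bv),\bm a\rangle+\langle\nabla_{\bv}F_k(\bu,\bv),\bm c\rangle\\+\tfrac{1+\chi}2\big(L_u\|\bm a\|^2+L_v\|\bm c\|^2\big).
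\end{multline}

Let $\cC=\cB\cup\cU_t$ and $b=\sigma^\nu$, and fix $\iota>0$. For $k\in\cC$, choose $\bv_k^\circ$ with $F_k(\bu_t,\bv_k^\circ)\le\inf_{\bv}F_k(\bu_t,\bv)+\iota$. The infimum is finite because $F^*$ is. A gradient step of size $1/L_v$ from $\bv_k^\circ$ shows that $\|\nabla_{\bv}F_k(\bu_t,\bv_k^\circ)\|^2\le2L_v\iota$.

Form $\tilde\bV$ from $\bV_t$ by substituting $\bv_k^\circ$ for $k\in\cB$, and form $\hat\bV$ by substituting it for $k\in\cC$. Let $\bg,\tilde\bg,\hat\bg$ be the values of $\nabla_{\bu}F(\bu_t,\cdot)$ at $\bV_t,\tilde\bV,\hat\bV$, and let $\bg_k,\tilde\bg_k,\hat\bg_k$ be the corresponding local gradients. Let $M$ be the largest of the three values of $\Gamma$.

\emph{Comparing the gradients.} For every set $\mathcal A$ we have $\|\sum_{k\in\mathcal A}p_k\bg_k\|\le p(\mathcal A)^\nu M$, by the triangle inequality if $\nu=1$ and by Cauchy--Schwarz if $\nu=1/2$. The same holds for $\tilde\bg_k$ and $\hat\bg_k$. The three families agree outside $\cC$, so $\bg,\tilde\bg,\hat\bg$ are within $2bM$ of one another. Assumption~\ref{as:div} gives $M\le\delta+\rho(\|\hat\bg\|+2bM)$. Since $\rho b\le1/16$,
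\begin{equation}\label{eq:M}
bM\le\tfrac87\big(b\delta+\|\hat\bg\|/16\big).
\end{equation}
Next,
\[
\bd_t-\tilde\bg=\frac{\eps_t}{1-\eps_t}\sum_{k\in\cS_t}p_k\bg_k+\sum_{k\in\cB\cap\cS_t}p_k\bg_k-\sum_{k\in\cC}p_k\tilde\bg_k,
\]
and likewise with hats in place of tildes. The first term has norm at most $\eps_t(1-\eps_t)^{\nu-1}M\le\eps_t^\nu M$. (This is the only use of $\eps_t\le1/2$ in the upper bounds, and for $\nu=1$ it suffices that $\eps_t<1$.) Hence
\begin{equation}\label{eq:d}
\|\bd_t-\tilde\bg\|\le3bM,\qquad\|\bd_t-\hat\bg\|\le3bM .
\end{equation}

\emph{Descent.} Apply \eqref{eq:desc} at $(\bu_t,\tilde\bV)$, holding the predictors in $\cB$ fixed and moving all other variables as the algorithm does. This yields
\begin{equation}\label{eq:XY}
\Delta_{t+1}(\cB)\le\Delta_t(\cB)+\iota+Y-\tfrac{\bar\eta_v}2X,
\end{equation}
where
\[
X=\sum_{k\notin\cC}p_k\|\nabla_{\bv}F_k(\bu_t,\bv_{k,t})\|^2,\qquad Y=\langle\tilde\bg,\bu_{t+1}-\bu_t\rangle+\tfrac{(1+\chi)L_u}2\|\bu_{t+1}-\bu_t\|^2 .
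\]
We have $\|\tilde\bg\|^2\ge\frac12\|\hat\bg\|^2-4b^2M^2$, and \eqref{eq:M} gives $13b^2M^2\le34b^2\delta^2+\frac14\|\hat\bg\|^2$. By the bound on $\eta_u$ and \eqref{eq:d},
\begin{equation}\label{eq:Y}
Y\le\tfrac{\eta_u}2\big(\|\bd_t-\tilde\bg\|^2-\|\tilde\bg\|^2\big)\le\tfrac{\eta_u}2\big(13b^2M^2-\tfrac12\|\hat\bg\|^2\big)\le17\eta_ub^2\delta^2-\tfrac{\eta_u}8\|\hat\bg\|^2 .
\end{equation}
Assumption~\ref{as:PL} at $(\bu_t,\hat\bV)$ gives $\|\hat\bg\|^2+X+2L_v\iota\ge2\mu\Delta_t(\cC)$. Also, $\min\{\eta_u/8,\bar\eta_v/2\}\ge\gamma/(2\mu)$. Substituting into \eqref{eq:XY} and letting $\iota\to0$ proves \eqref{eq:one}.\hfill$\square$

\section{Proofs of Lemmas~\ref{lem:drift} and~\ref{lem:rule}}\label{app:queue}
\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $c_k=\theta^{q_k(t+1)}$ and $\cB(s)=\{k:c_k<s\}$ for $s\in(0,1)$. Then $\cB(s)\subseteq\cB_{t+1}\subseteq\cB_t\cup\cU_t$, so Lemma~\ref{lem:one} applies to each $\cB(s)$. Device $k$ lies outside $\cB(s)$ for a set of $s$ of measure $c_k$. Integrating \eqref{eq:one} over $s$ therefore gives
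\[
\Psi_{t+1}\le\theta\Delta_t(\cK)+\sum\nolimits_kc_k(1-\gamma\alpha_{k,t})\,r_{k,t}+17\eta_u\sigma^{2\nu}\delta^2 .
\]
Finally, $\theta\le\theta^{a_t}$ and $c_k(1-\gamma\alpha_{k,t})=\theta^{q_k(t+1)+\alpha_{k,t}}\le\theta^{q_k(t)+a_t}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
If $a_t=1$, the queues of scheduled devices are unchanged. Thus $\cB_{t+1}\setminus\cB_s\subseteq\big((\cB_t\setminus\cB_s)\cap\cS_t\big)\cup\cU_t$, which has weight at most $2\eps$. If $a_t=0$, then $\cB_{t+1}\subseteq\cB_t$. The first claim follows by induction.

The quantity $\sum_{k\notin\cB_s}p_kq_k(t)$ is nonnegative and vanishes at $t=s$. It rises by at most $\eps$ when $a_t=1$, and falls by more than $\eps$ when $a_t=0$. Rounds of the second kind therefore cannot outnumber those of the first.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:full}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
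Set $H_1=T$, $H_{J+1}=0$, and
\[
H_{j+1}=\min\big\{H_j,\ \lceil4\gamma^{-1}\ln(1+\gamma H_j)\rceil\big\},\qquad1\le j<J.
\]
Stage $j$ consists of the rounds $T-H_j\le t<T-H_{j+1}$ and may be empty. Choose $a_t$ by Lemma~\ref{lem:rule}, with $s$ the first round of the current stage. The queues are not reset between stages.

Each stage adds weight at most $2\eps$ to $\cB_t$. Hence $p(\cB_t)\le2J\eps$ throughout, and Lemma~\ref{lem:drift} applies with $\sigma=3J\eps$. At least half the rounds of each stage have $a_t=1$. So $\sum_ta_t\ge T/2$, and at least $H_{j+1}/2$ such rounds follow stage $j$. With $\cB=\cB_T$,
\begin{equation}\label{eq:unroll}
\Delta_T(\cB)\le\Psi_T\le\theta^{T/2}\Delta_0+17\eta_u\sigma^{2\nu}\delta^2\sum_{j=1}^J(H_j-H_{j+1})\,e^{-\gamma H_{j+1}/2}.
\end{equation}
For a nonempty stage $j<J$, we have $e^{-\gamma H_{j+1}/2}\le(1+\gamma H_j)^{-2}$. Its term in the sum is at most $\int_{H_{j+1}}^{H_j}(1+\gamma s)^{-2}ds$, so these terms total at most $1/\gamma$.

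The last term equals $H_J$. We have $\gamma H_{j+1}\le4\ln(1+\gamma H_j)+1$, and for all $x>0$,
\[
4\ln(1+20x)+1\le4\ln21+1+4\max\{\ln x,0\}\le20\lg x .
\]
By induction, $\gamma H_j\le20\lg^{(j-1)}(\gamma T)$. For $J\ge2$ we have $\lg^{(J-1)}(\gamma T)\ge1$, and for $J=1$ only the last term is present. In both cases the sum in \eqref{eq:unroll} is at most $21\gamma^{-1}\lg^{(J-1)}(\gamma T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Use Lemma~\ref{lem:rule} with $s=0$ for the first $m$ rounds, and set $a_t=0$ afterwards. Then $p(\cB_t)\le2\eps$ throughout and $\sum_ta_t\ge m/2$. A queue grows only when its device is absent, so
\[
q_k(m)\le m-\sum\nolimits_{t<m}\alpha_{k,t}\le\sum\nolimits_{m\le t<T}\alpha_{k,t}.
\]
From round $m$ on, each participation shortens a nonempty queue by one. Thus all queues are empty at time $T$, and $\Psi_T=\Delta_T$. Lemma~\ref{lem:drift} with $\sigma=3\eps$ gives \eqref{eq:full}. Applying \eqref{eq:full} to the frames in turn gives \eqref{eq:frames}.
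\end{proof}

\section{Proof of Theorem~\ref{thm:skip}}\label{app:skip}
Let $p(\cB\cup\cU_t)\le3\eps$, and use the notation of Appendix~\ref{app:one} with $b=(3\eps)^\nu$. Inequalities \eqref{eq:M}--\eqref{eq:XY} remain valid and give
\[
\|\bd_t-\hat\bg\|\le\tfrac{24}7b\delta+\tfrac3{14}\|\hat\bg\| .
\]
If the extractor is updated, then $\|\bd_t\|>20b\delta$, so $\|\hat\bg\|\ge12b\delta$ and \eqref{eq:Y} gives $Y\le0$. Otherwise $Y=0$ and $\|\hat\bg\|\le30b\delta$. In both cases,
\[
Y\le\min\big\{0,\ 113\eta_ub^2\delta^2-\tfrac{\eta_u}8\|\hat\bg\|^2\big\}.
\]
This has two consequences. First, by \eqref{eq:XY} with $\iota\to0$, the sequence $\Delta_t(\cB)$ is nonincreasing for every fixed $\cB$ with $p(\cB)\le2\eps$. Second, Lemmas~\ref{lem:one} and~\ref{lem:drift} hold for $\sigma=3\eps$ with the additive term $N=113\eta_ub^2\delta^2$.

Choose $a_t$ by Lemma~\ref{lem:rule} with $s=0$. If $\Psi_t\le4N/\gamma$ for some $t<T$, then $\Delta_T(\cB_t)\le\Delta_t(\cB_t)\le4N/\gamma$. Otherwise $\Psi_{t+1}\le(1-\gamma a_t+\gamma/4)\Psi_t$ for all $t<T$. Since $\sum_ta_t\ge T/2$, this gives $\Delta_T(\cB_T)\le\Psi_T\le e^{-\gamma T/4}\Delta_0$.\hfill$\square$

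\section{A Family of Hard Instances}\label{app:con}
We work in normalized units with learning rate $h\in(0,1/2]$ and rescale at the end. In this appendix and the next, $C$ denotes absolute constants that may change from line to line. Fix smooth functions $\phi,\zeta,\psi$ on $\mathbb R$ such that:
\begin{itemize}
\item $0\le\phi\le1$, $\phi=0$ on $(-\infty,0]$, and $\phi=1$ on $[1,\infty)$;
\item $0\le\zeta\le1$, $\zeta=1$ on $[-1,1]$, $\zeta=0$ outside $[-4,4]$, and $|\zeta'|\le1/2$;
\item $\psi(s)=s$ on $[0,1]$, $|\psi|\le2$, $|\psi'|\le1$, and $\psi'=0$ outside $[-3,3]$.
\end{itemize}

\subsection{The Losses}
The parameters are integers $J\ge1$ and $n\ge0$ with $\beta=J\eps\le1/2$, numbers $\Lambda\ge1$ and $E\ge\Lambda^{-1/2}$, and a function $P(x,z)$. Here $x$ lies in $\mathbb R$ or $\mathbb R^2$, and $z\in\mathbb R$. We require $P$ to be continuously differentiable, smooth for $x\ne0$, and to satisfy:
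\begin{enumerate}
\item[(P1)] $P(x,0)=0$ and $|\partial_zP|\le|z|/2$;
\item[(P2)] $\|\nabla_x^2P\|\le C\Lambda$, $\|\nabla_x\partial_zP\|\le C\sqrt\Lambda$ and $|\partial_z^2P|\le C$ for $x\neq0$;
\item[(P3)] $\partial_zP(x,E(1-h)^i)=0$ for all $x$ and all integers $i<n$, including negative ones;
\item[(P4)] $\|x\|^2\le C\|x+\eps\sum_{j=1}^J\nabla_xP(x,z_j)\|^2+C\eps\sum_{j=1}^Jz_j^2$ for all $x,z_1,\dots,z_J$.
\end{enumerate}
Define
\[
R_1=E,\qquad\tau_j=\lceil R_j^2/(h\eps)\rceil,\qquad R_{j+1}=R_j(1-h)^{-\tau_j},
\]
and suppose that $T\ge T_0=n+\sum_{j=1}^J\tau_j$. There are $K=J+1$ devices, with $p_j=\eps$ for $j\le J$ and $p_K=1-\beta$. The extractor is $\bu=(x,y_1,\dots,y_J)$, and the predictors are scalars. Let $\ell(y)=T\psi(y/T)$, and set
\begin{align*}
z_j&=v_j+R_j\,\phi(y_j/R_j^2)\,\zeta(v_j/R_j),\qquad H(x,z)=\tfrac12z^2+P(x,z),\\
F_j&=\tfrac12\|x\|^2+\ell(y_j)+H(x,z_j)\qquad(j\le J),\\
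F_K&=\tfrac12\|x\|^2-\frac\eps{p_K}\sum\nolimits_{j\le J}\ell(y_j)+\tfrac12v_K^2 .
\end{align*}
The terms in $\ell$ cancel in the global loss, so $F=\frac12\|x\|^2+\eps\sum_jH(x,z_j)+\frac{p_K}2v_K^2$.

\subsection{Smoothness and the PL Condition}
By (P1), $z^2/4\le H\le3z^2/4$ and $|z|/2\le|\partial_zH|\le3|z|/2$. Also $\partial_vz_j\in[1/2,3/2]$, so $v_j\mapsto z_j$ maps $\mathbb R$ onto $\mathbb R$. Hence $F^*=0$, the origin is a minimizer, and the extractor gap equals $\|x\|^2/2$.

We have $|\partial_vF_j|\ge|z_j|/4$, and the vector in (P4) is $\nabla_xF$. Therefore
\[
F\le C\|\nabla_xF\|^2+C\eps\sum\nolimits_jz_j^2+\tfrac{p_K}2v_K^2\le C\Big(\|\nabla_xF\|^2+\sum\nolimits_kp_k|\partial_vF_k|^2\Big).
\]
So Assumption~\ref{as:PL} holds with an absolute constant $\mu_0\le1$.

For $|v_j|>4R_j$ we have $z_j=v_j$. Elsewhere,
\[
|z_j|\le5R_j,\quad|\partial_yz_j|+|\partial_v^2z_j|\le C/R_j,\quad|\partial_y\partial_vz_j|\le C/R_j^2,\quad|\partial_y^2z_j|\le C/R_j^3 .
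\]
By the chain rule and (P2), the second derivatives of $H(x,z_j)$ in the pairs $xx$, $xy$, $xv$, $yy$, $yv$, $vv$ are bounded by $C$ times $\Lambda$, $\sqrt\Lambda/R_j$, $\sqrt\Lambda$, $R_j^{-2}$, $R_j^{-1}$, $1$, respectively. Since $R_j\ge\Lambda^{-1/2}$, Assumption~\ref{as:L} holds with all constants $C\Lambda$. The Lipschitz bounds extend across $x=0$ by continuity of the gradients. The same estimates give
\begin{equation}\label{eq:ygrad}
\|\nabla_yF_j\|\le C\quad(j\le J),\qquad\|\nabla_yF_K\|\le2\eps\sqrt J\le2\beta .
\end{equation}

\subsection{The Schedule and the Trajectory}
Start at the origin with $T-T_0$ rounds of full participation, during which nothing moves. Then, for $j=J,J-1,\dots,1$ in turn, omit only device $j$ for $\tau_j$ rounds. End with $n$ rounds of full participation, which we call the \emph{final rounds}. This schedule is admissible. Each device $j\le J$ passes through three periods.
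\begin{enumerate}
\item Before its absence, $y_j=v_j=z_j=0$. The gradient of $H$ vanishes at $z=0$ by (P1), and the two terms in $\ell'(y_j)$ cancel in the aggregate.
\item During its absence, $v_j=0$ and $y_j$ increases by $h\eps/(1-\eps)$ per round, staying in $[0,T]$. At the end, $y_j\ge R_j^2$ and $z_j=R_j$.
\item After its absence, $y_j$ is constant, because $\phi'(y_j/R_j^2)=0$ and the terms in $\ell'(y_j)$ cancel again. By induction and (P3), $v_j$ stays in $[-R_j,0]$, and $z_j=v_j+R_j$ is multiplied by $1-h$ in each round.
\end{enumerate}
By the definition of $R_j$, all $z_j$ equal $E(1-h)^i$ in final round $i=0,\dots,n-1$. In earlier rounds, each scheduled device has $z_j=0$ or $z_j=E(1-h)^i$ for an integer $i<0$.

To bound $T_0$, let $Q=\max\{3,hn,E^2/\eps\}$ and $s_j=h(n+\tau_1+\dots+\tau_j)$. Since $(1-h)^{-1}\le e^{2h}$, we have $s_j\le s_{j-1}+Qe^{4s_{j-1}}+1$. If $s_{j-1}\le Z$ and $Z\ge Q$, then $s_j\le(Z+1)e^{4Z}\le e^{5Z}\le\exp^{(2)}(Z)$. Hence
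\begin{equation}\label{eq:fit}
hT\ge\exp^{(2J)}(Q)\quad\text{implies}\quad T\ge T_0 .
\end{equation}

\subsection{Rescaling}
Suppose that the normalized losses satisfy Assumption~\ref{as:div} with constants $(\delta_0,\rho)$. Put $a=\mu/\mu_0$ and $s=a\delta_0/\delta$, and replace $F_k(\bu,v)$ by $as^{-2}F_k(s\bu,sv)$. The new losses have PL constant $\mu$ and diversity constants $(\delta,\rho)$. They satisfy Assumption~\ref{as:L} with constant $L$ whenever $L\ge C_1\mu\Lambda$, for an absolute constant $C_1\ge1/\mu_0$.

The learning rate $\eta$ corresponds to $h=a\eta$, and $\gamma\le h\le1/2$. All loss gaps are multiplied by
\begin{equation}\label{eq:scale}
\mu_0\delta^2/(\mu\delta_0^2).
\end{equation}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Part (d), and Part (a) for Bounded $I$}
Take two devices of weights $\eps$ and $1-\eps$, with losses $x^2/2\pm x$ and $x^2/2$. Never schedule the first. The gap at $x$ is $(x\pm\eps)^2/2$, and $\Gamma\le|\nabla F|+2\eps^{1-\nu}$. Thus Assumption~\ref{as:div} holds with $\rho=\sqrt2$ and $\delta_0=C\eps^{1-\nu}$.

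An algorithm started at $0$ has the same output law for both signs. Its expected gap is therefore at least $\Delta_0=\eps^2/2$ for one of them, and \eqref{eq:scale} gives (d).

PMA-FL started at the minimizer has $x_T=(1-h)^Tx_0$, so its gap is at least $\eps^2/8$ when $hT\ge1$. This proves (a) whenever $I$ is bounded by an absolute constant.

\subsection{Part (a)}
Let $\xi=\max\{\beta,C_1\mu/L\}\le1$ and $\omega(s)=1-\zeta(s/2)$. In Appendix~\ref{app:con}, take
\[
P(x,z)=-\xi\,\psi(x/\xi)\,\omega(z/\sqrt\xi),\quad\Lambda=1/\xi,\quad n=\lceil1/h\rceil,\quad E=8\sqrt\xi\,(1-h)^{-n}.
\]
We have $\omega(s)=0$ for $|s|\le2$, $\omega(s)=1$ for $|s|\ge8$, and $|\omega'|\le1/4$. Properties (P1)--(P3) follow by differentiation. Since $\omega(s)\le|s|$, Cauchy--Schwarz gives
\[
\Big|\eps\sum\nolimits_j\partial_xP(x,z_j)\Big|^2\le(\beta/\xi)\,\eps\sum\nolimits_jz_j^2\le\eps\sum\nolimits_jz_j^2,
\]
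which implies (P4). By $|\partial_xP|\le1$ and \eqref{eq:ygrad}, we have $\Gamma\le|x|+C\beta^{1-\nu}$ and $|x|\le\|\nabla_{\bu}F\|+\beta$. So Assumption~\ref{as:div} holds with $\rho=\sqrt2$ and $\delta_0=C\beta^{1-\nu}$.

While $x_t\in[0,\xi]$, the update is $x_{t+1}=(1-h)x_t+h\beta_t$. Here $\beta_t$ is the total aggregation weight of the devices that have completed their absence. During an absence, $\beta_t\le(J-1)\eps/(1-\eps)\le\beta$, and in the final rounds $\beta_t=\beta$. Thus $x_t$ stays in $[0,\beta]\subseteq[0,\xi]$, and
\[
x_T\ge\big(1-(1-h)^n\big)\beta\ge\beta/2 .
\]
By \eqref{eq:scale}, the rescaled extractor gap is at least $c\beta^{2\nu}\delta^2/\mu$.

It remains to choose $J$. Since $hn\le3/2$, we have $Q\le C\xi/\eps\le C\max\{J,\mu/(\eps L)\}$. Hence
\[
\log^*\big(\exp^{(2J)}(Q)\big)=2J+\log^*Q\le3J+\log^*(\mu/(\eps L))+C_2
\]
for an absolute constant $C_2\ge0$. If $I\ge4C_2+4$, take $J=\min\{\lfloor I/4\rfloor,\lfloor1/(2\eps)\rfloor\}$. The right-hand side is then smaller than $\log^*(\gamma T)\le\log^*(hT)$, so \eqref{eq:fit} applies. Moreover $\beta\ge\min\{I\eps/8,1/4\}$. The remaining values of $I$ were treated above.

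\subsection{Part (b)}
Here the stale predictors push $x$ outward along a spiral. Identify $\mathbb R^2$ with $\mathbb C$, and use polar coordinates $(r,\vartheta)$ for $x$. Define
\[
\varphi(x)=8\ln r+\vartheta\pmod{2\pi},\qquad\lambda=1+h+\mathrm ih/4,\qquad x^{[0]}=0,\qquad x^{[i]}=h\lambda^{i-1}\quad(i\ge1).
\]
Let $n$ be large enough that $U=|x^{[n]}|\ge1$, and put $A(r)=U^2\psi(r^2/U^2)$. Set
\[
G_0(x)=-\psi(\operatorname{Re}x),\qquad G_i(x)=-\tfrac14A(r)\sin\big(\varphi(x)-\varphi(x^{[i]})\big)\quad(1\le i<n),
\]
with $G_i(0)=0$. We have $|A|\le\min\{r^2,2U^2\}$, $|A'|\le\min\{2r,4U\}$ and $|A''|\le C$. The first and second derivatives of $\varphi$ are $O(1/r)$ and $O(1/r^2)$. Hence every $G_i$ is continuously differentiable, with
\begin{equation}\label{eq:G}
|G_i|\le2U^2,\qquad\|\nabla G_i\|\le C\min\{U,1+r\},\qquad\|\nabla^2G_i\|\le C\quad(x\ne0).
\end{equation}
In Appendix~\ref{app:con}, take $\Lambda=1/\beta$, $w=U/\sqrt\beta$, $E=10wh^{-1}(1-h)^{-n}$, and
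\[
P(x,z)=\frac1\beta\sum_{i=0}^{n-1}\zeta\Big(\frac{z-E(1-h)^i}{w}\Big)G_i(x).
\]

\emph{Properties (P1)--(P3).} The points $E(1-h)^i$ with $i<n$ are at least $10w$ apart and at least $20w$ in size. The bumps therefore have disjoint supports, contained in $\{z\ge16w\}$, and (P3) holds. By \eqref{eq:G}, $|\partial_zP|\le U^2/(\beta w)=w$, which gives (P1). The three derivatives in (P2) are at most $C/\beta$, $CU/(\beta w)=C/\sqrt\beta$ and $CU^2/(\beta w^2)=C$.

\emph{Property (P4) and Assumption~\ref{as:div}.} At every point, $\nabla_xF=x+\sum_im_i\nabla G_i(x)$, where $m_i\ge0$ is the average of the $i$th bump over $z_1,\dots,z_J$, and $\sum_im_i\le1$. Consider the vector field $\mathcal X=r\partial_r-8\partial_\vartheta$, which has length $\sqrt{65}\,r$. It satisfies $\mathcal X\varphi=0$ and $\mathcal X(r^2/2)=r^2$. Thus $|\mathcal XG_i|\le r|A'|/4\le r^2/2$ for $i\ge1$, and so
\[
\Big\|x+\sum\nolimits_{i\ge1}m_i\nabla G_i(x)\Big\|\ge\frac r{2\sqrt{65}}\ge\frac r{17}.
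\]
Since $\|\nabla G_0\|\le1$, it follows that $r\le17(\|\nabla_xF\|+m_0)$. Moreover,
\[
m_0^2\le m_0\le\frac1J\sum\nolimits_j\frac{z_j^2}{w^2}\le\eps\sum\nolimits_jz_j^2,
\]
which proves (P4). By \eqref{eq:ygrad} and \eqref{eq:G}, $\|\nabla_{\bu}F_j\|\le C(1+r)/\beta$ for $j\le J$, and $\|\nabla_{\bu}F_K\|\le1+r$. Therefore
\[
\Gamma\le C\beta^{-\nu}(1+r)\le C\beta^{-\nu}\big(1+\|\nabla_{\bu}F\|\big).
\]
Assumption~\ref{as:div} thus holds with $\delta_0=C\beta^{-\nu}$ and any $\rho\ge C\beta^{-\nu}$.

\emph{The trajectory.} Before the final rounds, no scheduled device has $z_j$ in the support of a bump, so $x$ stays at $0$. Final round $i$ maps $x$ to $x-h(x+\nabla G_i(x))$. Round $0$ therefore produces $x^{[1]}=h$. For $1\le i<n$, at $x=x^{[i]}$ we have $A(r)=r^2$ and
\[
\nabla G_i(x)=-\tfrac14r^2\nabla\varphi(x)=-(2+\mathrm i/4)\,x .
\]
The next iterate is thus $\lambda x^{[i]}=x^{[i+1]}$. Hence $\|x_T\|=U$, and by \eqref{eq:scale} the rescaled extractor gap is at least $c\beta^{2\nu}U^2\delta^2/\mu$.

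\emph{The choice of $n$.} Since $e^{h/2}\le|\lambda|\le2$, we have $e^{hn}\le2(U/h)^2$. Thus $Q\le C_{h,\eps}U^{10}$, with a constant depending only on $h$ and $\eps$. Let $Z=\lg^{(2J+1)}(\gamma T)$, which tends to infinity with $T$. For large $T$, choose $n$ with $Z/4\le U^2\le Z$. Then $U\ge1$ and $Q\le e^Z$, so
\[
\exp^{(2J)}(Q)\le\exp^{(2J+1)}(Z)=\gamma T\le hT .
\]
By \eqref{eq:fit}, the construction fits into $T$ rounds, and (b) follows.

\subsection{Part (c)}
In Appendix~\ref{app:con}, take $P=0$, $J=1$, $n=0$, $\Lambda=1$ and $E^2=h\eps T\ge1$. Then $\tau_1=T_0=T$. As in part (a), Assumption~\ref{as:div} holds with $\rho=\sqrt2$ and $\delta_0=C\eps^{1-\nu}$. At time $T$ we have $z_1=E$, so the normalized gap is $\eps E^2/2=h\eps^2T/2$. Multiplying by \eqref{eq:scale} and using $h=\eta\mu/\mu_0$ gives $\Delta_T\ge c\,\eta\,\eps^{2\nu}\delta^2T$.\hfill$\square$

\begin{thebibliography}{99}
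\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{fedper} M.~G. Arivazhagan, V.~Aggarwal, A.~K. Singh, and S.~Choudhary, ``Federated learning with personalization layers,'' arXiv:1912.00818, 2019.
\bibitem{collins} L.~Collins, H.~Hassani, A.~Mokhtari, and S.~Shakkottai, ``Exploiting shared representations for personalized federated learning,'' in \emph{Proc. ICML}, 2021.
\bibitem{chen} Z.~Chen, W.~Yi, A.~Nallanathan, and G.~Y. Li, ``Efficient wireless federated learning with partial model aggregation,'' arXiv:2204.09746, 2022.
\bibitem{friedlander} M.~P. Friedlander and M.~Schmidt, ``Hybrid deterministic-stochastic methods for data fitting,'' \emph{SIAM J. Sci. Comput.}, vol.~34, no.~3, 2012.
\bibitem{gu} X.~Gu, K.~Huang, J.~Zhang, and L.~Huang, ``Fast federated learning in the presence of arbitrary device unavailability,'' arXiv:2106.04159, 2021.
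\bibitem{wang} S.~Wang and M.~Ji, ``A unified analysis of federated learning with arbitrary client participation,'' arXiv:2205.13648, 2022.
\bibitem{su} L.~Su, M.~Xiang, J.~Xu, and P.~Yang, ``Federated learning in the presence of adversarial client unavailability: Minimax rates,'' arXiv:2305.19971, 2023.
\bibitem{ruan} B.~Ruan, X.~Wang, and Y.-F. Liu, ``Byzantine-robust distributed SGD: A unified analysis and tight error bounds,'' arXiv:2604.10179, 2026.
\bibitem{pillutla} K.~Pillutla, K.~Malik, A.~Mohamed, M.~Rabbat, M.~Sanjabi, and L.~Xiao, ``Federated learning with partial model personalization,'' in \emph{Proc. ICML}, 2022.
\bibitem{sharper} Y.~Chen, L.~Cao, K.~Yuan, and Z.~Wen, ``Sharper convergence guarantees for federated learning with partial model personalization,'' arXiv:2309.17409, 2023.
\bibitem{mishchenko} K.~Mishchenko, R.~Islamov, E.~Gorbunov, and S.~Horv\'ath, ``Partially personalized federated learning: Breaking the curse of data heterogeneity,'' arXiv:2305.18285, 2023.
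\bibitem{toso} L.~F. Toso, J.~Anderson, R.~Pinot, and N.~Gupta, ``Byzantine-robust federated representation learning,'' arXiv:2609.36660, 2026.
\bibitem{hong} M.~Hong, X.~Wang, M.~Razaviyayn, and Z.-Q. Luo, ``Iteration complexity analysis of block coordinate descent methods,'' arXiv:1310.6957, 2013.
\bibitem{karimi} H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition,'' in \emph{Proc. ECML PKDD}, 2016.
\bibitem{neely} M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{stonyakin} F.~Stonyakin, I.~Kuruzov, and B.~Polyak, ``Stopping rules for gradient methods for non-convex problems with additive noise in gradient,'' \emph{J. Optim. Theory Appl.}, 2023.
\end{thebibliography}
\end{document}
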